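# BYZANTINE-ROBUST FEDERATED LEARNING WITH ANY POSITIVE AVERAGE BENIGN WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A guarantee for Byzantine-robust federated learning should survive the rounds in which the defense is fooled. The stationarity bound for History-Guided Directional Aggregation (HGDA) requires small adversarial weight in every momentum window. We show that any average adversarial weight below one can be tolerated, provided one client per round also evaluates its loss on polylogarithmically many stored models. Our method, Audited Restarts from History (ARH), lets that client select a past model by a shared randomized rule and continue training from it. Suppose benign clients receive average weight $\alpha>0$ over $T$ rounds, on a schedule chosen adaptively by the attacker. For a smooth nonconvex objective, ARH outputs $O(1/\alpha)$ models, one of which has gradient norm $O((\alpha T)^{-1/2}+\sigma)+\widetilde O(H/\alpha^2)$ with high probability. Here $\sigma$ is the local-training error and $H$ is the heterogeneity. ARH needs neither trusted data nor returning clients. The list can be shortened to the optimal size $\lfloor1/\alpha\rfloor$, which is one model when $\alpha>1/2$. We also prove that HGDA alone can stall at adversarial weight 4%, even with perfect trusted data.

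## 1 INTRODUCTION

A federated server decides in each round how much weight to give each client. Attackers can influence this decision by building a reputation or by participating when few benign clients are available. The weight they receive can therefore be close to one for long periods.

HGDA (Anonymous, 2027) weights client directions by their recent agreement with trusted data and passes the aggregate to Adam. Its main result, Proposition 5 of that paper, gives

$$\min_{k\le T}\|\nabla F(x_{k-1})\|\le O\Big(\frac1{\kappa\sqrt T}\Big)+\frac{2(1+\kappa)}{\kappa}\,\sigma\qquad\text{if }\ \kappa=\gamma_*-(1+\gamma_*)r_*>0. \tag{1}$$

Here $\sigma$ bounds the local-training error, $r_*$ bounds the momentum-averaged adversarial weight at *every* update and $\gamma_*\le1$ measures Adam's distortion of the gradient. The condition forces $r_*<1/2$, so one short burst of successful attacks voids the guarantee.

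We ask for a guarantee when attackers hold most of the weight, and all of it in most rounds. Each benign client must then find the work of its benign predecessors in a history dominated by forgeries. Comparing losses is the natural approach, but heterogeneous clients disagree about which model is best. An attacker can exploit this by offering many nearly tied models, so that benign work is scattered among them.

We propose *Audited Restarts from History* (ARH). One client per round searches the history from coarse to fine time scales. At each scale it compares only nearby models, which limits the effect of heterogeneity. Random bonuses, drawn after those models are committed, make different benign clients select the same one.

The paper makes three contributions.

- We prove a stationarity bound under any positive average benign weight. Its optimization term has no logarithmic factor or dependence on dimension.
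- We replace the minimum over all iterates by an explicit output list of optimal size. The optimization rate is also optimal, as is the error floor up to logarithms for fixed $\alpha$.
- We show that HGDA's own iterates cannot satisfy such a bound, so a change to the algorithm is necessary.

## 2 Related Work

**Benign majorities.** Robust aggregation with momentum (Karimireddy et al., 2021) and the optimal rates of Shi et al. (2025) assume a fixed benign majority. Allouah et al. (2024) sample enough clients to avoid Byzantine-majority rounds. Malinovsky et al. (2023) and Otsuka et al. (2026) tolerate such rounds when they arise from randomly sampling a mostly benign population. Dorfman et al. (2024) and Deressa & Hasan (2026) let Byzantine identities change, but keep a benign majority at all times.

**Byzantine majorities.** Trusted data permits larger Byzantine fractions (X. Cao et al., 2021; W. Liu et al., 2023). The nonconvex bound of Molodtsov et al. (2025) needs a benign client in every round and includes the trusted set's approximation error. List-decodable learning instead returns several candidates (Charikar et al., 2017). The closest method to ours is LiD-FL (H. Liu et al., 2024), which combines updates from sampled clients with loss-based votes on a list of models. We borrow these two ingredients. LiD-FL relies on a benign share of the votes in every round, whereas ARH allows long periods with no benign participant.

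**Unreliable oracles.** L. Cao et al. (2022) and Scheinberg & Xie (2025) analyze adaptive methods with randomly failing gradients and noisy function values. In our setting both can be forged in most rounds, and even a benign loss may differ from the objective by an unbounded amount.

**Tools.** Recovering a long benign chain from a few links per round is inspired by depth-robust graphs (Erdős et al., 1975) and list-decodable interactive coding (Ghaffari & Haeupler, 2014). Our indexing is that of Fenwick (1994). Stabilizing a choice with shared randomness is the principle of replicable learning (Impagliazzo et al., 2022). The exponential bonuses and their near-tie estimate come from Kalai & Vempala (2005) and Miller et al. (2013).

To our knowledge, no earlier nonconvex guarantee covers a Byzantine majority with arbitrary timing and no trusted data.

## 3 Method

### 3.1 Setting and client errors

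The benign objective $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies $F(x_{\rm init})-\inf F\le\Delta$. In round $t=0,\dots,T-1$, the server draws one participant, the *auditor*, from a distribution $\pi^t$.

The attacker knows $F$ and the entire past, including the server's earlier random choices. It may choose the participants and decide which are Byzantine at any time before the auditor is drawn. It cannot foresee the server's coins. Byzantine replies are arbitrary, and no client has to appear twice.

A benign client $i$ has a loss $f_{i,t}$ and an effective gradient $h_{i,t}(x)$. As in HGDA, the latter is the negative local-training increment from $x$, divided by the sum of the local step sizes. We regard the client's random seed as fixed before the draw. Its two errors are

$$\sigma_{i,t}=\max_x\|h_{i,t}(x)-\nabla F(x)\|,\qquad H_{i,t}=\max_{x\ne y}\frac{|(f_{i,t}-F)(x)-(f_{i,t}-F)(y)|}{\|x-y\|}. \tag{2}$$

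The maxima range over the models at which it would compute effective gradients and losses, respectively, if drawn. An empty maximum is zero. The usual heterogeneity bound $\|\nabla f_{i,t}-\nabla F\|\le H$ implies $H_{i,t}\le H$.

Given $\sigma,H\ge0$, call a participant *reliable* if it is benign, $\sigma_{i,t}\le\sigma$ and $H_{i,t}\le H$. A round is reliable if its auditor is. Let $\alpha_t$ be the $\pi^t$-weight of the reliable participants and set

$$\bar\alpha=\frac1T\sum_{t=0}^{T-1}\alpha_t .$$

ARH takes a target $\varepsilon>0$, a slack $\delta\in(0,1)$ and a failure probability $p\in(0,1)$. It uses

$$\begin{gathered}\eta=\frac{\varepsilon}{2L},\qquad \vartheta=\frac{\varepsilon^2}{8L},\qquad J=\max\Big\{1,\Big\lceil\log_2\frac{64L\Delta}{\delta\varepsilon^2}\Big\rceil\Big\},\qquad P=2^J,\qquad n=\Big\lceil\frac{24J}{\delta}\Big\rceil,\\ \Lambda=1+\ln(n+1),\qquad \mu=\frac{\vartheta}{n\Lambda},\qquad R=\lceil\log_2(3/p)\rceil,\qquad q=\frac{8\ln(3/p)}{\delta T}.\end{gathered} \tag{3}$$

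### 3.2 Choosing a restart point from the history

ARH runs $R$ copies of the following procedure, with independent server randomness and a common auditor. Each copy stores one model $x_t$ per round.

Multiples of $P$ are *roots*, and each root begins an *epoch* of at most $P$ rounds. For a non-root $u$, let $\ell(u)$ be the largest power of two dividing $u$, and put $u^-=u-\ell(u)$. The *chain* of $t$ consists of the indices $t,t^-,(t^-)^-,\dots$ visited before reaching a root. It has at most $J$ elements, and contains a non-root $u$ exactly when $u\le t<u+\ell(u)$.

At the start of a non-root round $u$, the server independently draws and stores:

- indices $s_{u,1},\dots,s_{u,n}$, uniform on $\{u^-,\dots,u-1\}$;
- bonuses $Z_{u,0},\dots,Z_{u,n}$, exponential with mean $\mu\ell(u)$.

For a function $f$, define *anchors* $a_u(f)$ recursively. At a root, $a_u(f)=x_{\rm init}$. Otherwise the candidates are $c_0=a_{u^-}(f)$ and $c_j=x_{s_{u,j}}$ for $1\le j\le n$. Candidate $j$ is *eligible* if $\|c_j-c_0\|\le\eta\ell(u)$, and

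$$a_u(f)=c_{j^*},\qquad j^*=\arg\min_{j\text{ eligible}}\big(f(c_j)-Z_{u,j}\big), \tag{4}$$

with ties broken by index. The auditor of round $t$ receives the sampled models and bonuses on the chain of $t$, and computes $a=a_t(f_{i,t})$.

### 3.3 Updates and final ranking

The auditor computes $h=h_{i,t}(a)$. If $\|h\|\le5\varepsilon/8$, it *stays* and returns $x_t=a$. Otherwise it *moves* and returns $x_t=a-\eta h/\|h\|$. The server stores the reply without checking it, using $x_{\rm init}$ if it is missing.

At the end of each round, with probability $q$, the server *nominates* the $R$ models just stored. Every later auditor reports which nominees it approves. A benign auditor approves $z$ exactly when $\|h_{i,t}(z)\|\le7\varepsilon/8$.

After the last round, all rounds are marked unused. The server repeatedly selects the nominee approved in the most unused rounds, appends it to a ranking and marks those rounds used. It stops when no unused round approves any nominee.

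In each round, the auditor evaluates at most $R(Jn+1)$ losses. In expectation it computes at most $R+RqT=O(\delta^{-1}\log^2(3/p))$ effective gradients, independently of $T$.

### 3.4 Convergence analysis

**Proposition 1** (Stationarity under any positive benign weight)**.** *Suppose*

$$T\ge\max\{P,\ 8\delta^{-2}\ln(3/p)\},\qquad \varepsilon\ge\max\{8\sigma,\ 8n^2\Lambda H\}. \tag{5}$$

*Against every attacker, with probability at least $1-p$, both statements below hold whenever $\bar\alpha>\delta$.*

1. *At least $(\bar\alpha-\delta)T$ rounds store a model with $\|\nabla F\|\le\varepsilon$.*
2. *One of the first $\lfloor1/(\bar\alpha-\delta)\rfloor$ ranked models has $\|\nabla F\|\le\varepsilon$.*

ARH does not use $\bar\alpha$, so the same ranking serves every attack level. If $\bar\alpha>1/2+\delta$, its first entry suffices. The next statement gives the rate and requires only averaged error bounds.

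**Corollary 1** (Rate under averaged conditions)**.** *Fix $\alpha\in(0,1]$, $\bar\sigma,\bar H\ge0$ and $T\ge128\alpha^{-2}\ln(3/p)$. Let $\mathcal E$ be the event that*

$$\sum_{t,i}\pi_i^t\ge\alpha T,\qquad \sum_{t,i}\pi_i^t\sigma_{i,t}\le\bar\sigma\sum_{t,i}\pi_i^t,\qquad \sum_{t,i}\pi_i^tH_{i,t}\le\bar H\sum_{t,i}\pi_i^t,$$

*where the sums run over benign participations. With suitable parameters, outside an event of probability $p$, $\mathcal E$ implies that one of the first $\lfloor4/\alpha\rfloor$ ranked models satisfies*

$$\|\nabla F(x)\|\le\max\left\{\sqrt{\frac{512L\Delta}{\alpha T}},\ \ 32\bar\sigma,\ \ \frac{C\bar H}{\alpha^2}\,\ln^2T\,\ln\frac{\ln T}{\alpha}\right\}, \tag{6}$$

*where $C$ is an absolute constant.*

The factors $\ln T$ only serve to bound $J$. The error condition in Equation (5) does not involve $T$, so the attainable accuracy does not deteriorate in longer runs. Appendix A proves both statements.

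## 4 Comparison and Optimality

### 4.1 Comparison with HGDA

With uniform $\pi^t$, the parameter $\alpha$ bounds the average benign share of the participants. No assumption about a scoring rule remains.

ARH can also run beside an unchanged HGDA run, with one audit per applied update. Give each direction's weight to its earliest submitter. If that submitter is benign whenever the group has a benign member, as happens when attackers copy observed updates, the Byzantine weight equals HGDA's $\rho_k$. Equation (1) still holds for the HGDA iterates, so both guarantees are available.

In this setting, the weight condition in Equation (1) implies ours with $\alpha=1/2$. Let $\beta_1$ be Adam's momentum parameter. The definition of $r_*$ gives $S_k:=\sum_{j\le k}\beta_1^{k-j}(\rho_j-r_*)\le0$ for all $k$. Hence

$$\sum_{j\le T}(\rho_j-r_*)=S_T+(1-\beta_1)\sum_{k<T}S_k\le0,$$

and $\kappa>0$ gives $r_*<1/2$.

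| | HGDA, Equation (1) | ARH, Equation (6) |
|---|---|---|
| Adversarial weight | below $\gamma_*/(1+\gamma_*)$ in every window | at most $1-\alpha$ on average |
| Error bounds | in every round | on average |
| Stationary model | one of $T$ iterates | one of at most $4/\alpha$ outputs |
| Error floor | $O(\sigma/\kappa)$ | $O(\bar\sigma)+\widetilde O(\bar H/\alpha^2)$ |
| Additional work | none | one audit per round |

A sharper analysis of HGDA alone cannot close this gap.

**Proposition 2** (HGDA stalls at small adversarial weight)**.** *Let Adam's stabilizer be $0<\varepsilon_A\le1/144$. Run HGDA with window $W=1$, regularizer $\lambda=1$, any moment parameters and any server learning rates. There is an instance with trusted loss $F$, exact benign gradients and constant adversarial weight $4\sqrt{\varepsilon_A}$ on which every iterate has $\|\nabla F\|=\sqrt{L\Delta}$.*

At HGDA's setting $\varepsilon_A=10^{-4}$, this weight is 4%.

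### 4.2 Limits for all protocols

**Proposition 3** (List size, floor and rate)**.** *Consider a protocol without trusted data that outputs at most $k$ models.*

1. *If $k<\lfloor1/\alpha\rfloor$, there is an instance with benign share at least $\alpha$ and $\sigma=H=0$ on which all outputs have $\|\nabla F\|\ge\sqrt{L\Delta}$ with probability at least $1/(k+1)$.*
2. *If $\sigma=H\le\sqrt{L\Delta/2}$, there is an instance with only reliable participants on which all outputs have $\|\nabla F\|\ge H$ with probability at least $1/2$.*
3. *Suppose the protocol queries at most $Rt+1$ distinct points in its first $t$ rounds, for every $t$. If it outputs an $\varepsilon$-stationary point with probability above $1/2$ whenever $\bar\alpha\ge\alpha$ and $\sigma=H=0$, then $R\lceil\alpha T\rceil+k+1\ge cL\Delta/\varepsilon^2$ for an absolute $c>0$.*

For each $\alpha$ and sufficiently small $\delta$, we have $\lfloor1/(\alpha-\delta)\rfloor=\lfloor1/\alpha\rfloor$, so Proposition 1 attains the exact list size. With exact gradients, ARH queries only $x_{\rm init}$ and stored models, so part 3 applies to it. For fixed $p$, that part matches the first term of Equation (6). Appendix B proves Propositions 2 and 3.

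## 5 Limitations

ARH asks more of one client per round than HGDA does, and the server must store an epoch of models. Its guarantee concerns the audited models rather than Adam's iterates. Choosing its parameters requires bounds on $L$, $\Delta$ and the client errors.

The heterogeneity term has a large constant. We do not know whether its logarithmic factors or its dependence on $\alpha$ are necessary. Where Equation (1) applies, its floor can be smaller than ours. We report no experiments.

## 6 Conclusion

Benign clients can continue one another's work without recognizing one another or agreeing on a loss. As a result, any positive average benign weight suffices to find near-stationary points at the optimal rate, and an average benign majority suffices to identify one.

## AI USE STATEMENT

An AI model developed and wrote this paper. The proofs have not been machine-checked.

## A Convergence analysis

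We compare every auditor with an ideal auditor that evaluates $F$. Reliable auditors usually reproduce the ideal anchors, and these anchors retain most earlier progress. Since $F$ is bounded below, few reliable auditors can keep moving. We assume Equation (5) throughout and consider one copy until Lemma 5.

### A.1 One reliable audit

**Lemma 1** (Steps and approvals)**.** *Consider a reliable auditor with anchor $a$. If it stays, $\|\nabla F(a)\|\le3\varepsilon/4$. If it moves, $F(x_t)\le F(a)-\vartheta$. It approves every nominee with $\|\nabla F\|\le3\varepsilon/4$ and none with $\|\nabla F\|>\varepsilon$.*

*Proof.* The claims about staying and approval follow from $\|h-\nabla F\|\le\varepsilon/8$. For a move, smoothness and $\|h\|>5\varepsilon/8$ give

$$F(x_t)\le F(a)-\eta\Big(\|h\|-\frac\varepsilon8\Big)+\frac{L\eta^2}2\le F(a)-\frac{\eta\varepsilon}2+\frac{\eta\varepsilon}4=F(a)-\vartheta.\qquad\square$$

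### A.2 From heterogeneous losses to common anchors

Write $a_u^*=a_u(F)$, computed from the models actually stored. Call a non-root $u$ *ambiguous* if, in the selection of $a_u^*$, the two smallest eligible scores differ by at most $2H\eta\ell(u)$. An index with only one eligible candidate is not ambiguous. Call round $t$ *descending* if it is reliable, its chain contains no ambiguous index and its auditor moves.

**Lemma 2** (Agreement and eligibility)**.** *If $s$ is descending, its auditor's anchor is $a_s^*$, so $F(x_s)\le F(a_s^*)-\vartheta$. If also $u^-\le s<u$ for a non-root $u$, then $\|x_s-a_{u^-}^*\|\le\eta\ell(u)$.*

*Proof.* Follow the chain of $s$ from its root, where both anchors are $x_{\rm init}$. Suppose they agree at $v^-$. The eligible candidates at $v$ are then the same, and any two are within distance $2\eta\ell(v)$. By Equation (2), replacing $F$ by the auditor's loss changes each score difference by at most $2H\eta\ell(v)$. Since $v$ is not ambiguous, the winner is unchanged. Lemma 1 now gives the decrease.

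For the second claim, $u^-$ is divisible by $\ell(u)$ and $0\le s-u^-<\ell(u)$. Repeatedly applying $v\mapsto v^-$ therefore leads from $s$ to $u^-$. Eligibility gives $\|a_v^*-a_{v^-}^*\|\le\eta(v-v^-)$ at each step. Adding these bounds and $\|x_s-a_s^*\|=\eta$ yields

$$\|x_s-a_{u^-}^*\|\le\eta(s-u^-+1)\le\eta\ell(u).\qquad\square$$

### A.3 Progress retained by the ideal anchors

For a non-root $u$, let $G_u$ count the descending rounds in $[u^-,u)$ that come after the last descending round sampled at $u$. If none was sampled, $G_u$ counts all descending rounds in that interval. Put $Z_u=\max_jZ_{u,j}$.

**Lemma 3** (Progress within an epoch)**.** *The number of descending rounds in an epoch is at most*

$$\frac\Delta\vartheta+\sum_u\Big(G_u+\frac{Z_u}\vartheta\Big),$$

*where the sum is over the epoch's non-root rounds.*

*Proof.* Let $t_0$ be the root, and let $m(t)$ count the descending rounds in $[t_0,t)$. We prove by strong induction that, throughout the epoch,

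$$F(a_t^*)\le F(x_{\rm init})-\vartheta m(t)+\sum_{t_0<u\le t}(\vartheta G_u+Z_u). \tag{7}$$

This holds at $t_0$. For $t>t_0$, the bonuses lie in $[0,Z_t]$, so Equation (4) gives $F(a_t^*)\le F(c)+Z_t$ for every eligible candidate $c$.

If no descending round was sampled at $t$, take $c=a_{t^-}^*$. Then $m(t)=m(t^-)+G_t$, and Equation (7) at $t^-$ implies the claim because all summands are nonnegative.

Otherwise, let $s$ be the last descending round sampled. By Lemma 2, $x_s$ is eligible and

$$F(a_t^*)\le F(a_s^*)-\vartheta+Z_t.$$

Now $m(t)=m(s)+1+G_t$, and Equation (7) at $s$ implies the claim.

Finally, let $s$ be the epoch's last descending round, if there is one. Their total number is $m(s)+1$. Combining $\inf F\le F(a_s^*)-\vartheta$ with Equation (7) proves the lemma. □

The argument does not require the winning candidate to be benign. A forged model can win only if its objective value is within $Z_t$ of the best eligible value.

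### A.4 The cost of sampling and random bonuses

For each non-root $u$, define

$$X_u=G_u+\frac{Z_u}{\vartheta}+\ell(u)\,\mathbf 1\{u\text{ is ambiguous}\}.$$

Let $\mathcal F_u$ be the complete history before the samples and bonuses of round $u$ are drawn. It determines the earlier models, the anchor $a_{u^-}^*$ and which earlier rounds are descending. Thus $X_u$ depends only on $\mathcal F_u$ and this copy's fresh draws.

**Lemma 4** (Expected cost of an index)**.** *We have $\mathbb E[X_u\mid\mathcal F_u]\le3\ell(u)/n$.*

*Proof.* Condition on $\mathcal F_u$ and write $\ell=\ell(u)$. The event $G_u\ge k$ requires that the interval contain at least $k$ descending rounds and that all samples miss the last $k$. Hence

$$\mathbb EG_u\le\sum_{k=1}^{\ell}(1-k/\ell)^n\le\ell\int_0^1(1-z)^n\,dz\le\frac\ell n.$$

The expected maximum of the bonuses is $\mu\ell\sum_{j=1}^{n+1}1/j\le\mu\ell\Lambda$. Therefore $\mathbb EZ_u/\vartheta\le\ell/n$.

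For ambiguity, condition also on the samples, which fixes the eligible set. We may assume it has at least two elements. Put $b=2H\eta\ell$, and fix an eligible $j$ and all other bonuses. There is a number $z$ such that $j$ wins strictly when $Z_{u,j}>z$, and wins by more than $b$ when $Z_{u,j}>z+b$. For every real $z$,

$$\Pr(Z_{u,j}>z+b)\ge e^{-b/(\mu\ell)}\Pr(Z_{u,j}>z).$$

Average over the other bonuses and sum over $j$. Since ties have probability zero,

$$\Pr(u\text{ is ambiguous})\le\frac b{\mu\ell}=\frac{8Hn\Lambda}{\varepsilon}\le\frac1n.$$

Adding the three estimates proves the lemma. □

Call a round *successful* if one of its $R$ stored models has $\|\nabla F\|\le3\varepsilon/4$.

**Lemma 5** (Few reliable rounds fail)**.** *With probability at least $1-p/3$, at most $\delta T/2$ rounds are reliable and unsuccessful.*

*Proof.* In such a round, the auditor moves in every copy by Lemma 1. In each copy, the round is therefore descending or has an ambiguous index on its chain. An index $u$ lies on at most $\ell(u)$ chains. Writing $X_u^r$ for the cost in copy $r$, Lemma 3 bounds the number of these rounds by

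$$\Big\lceil\frac TP\Big\rceil\frac\Delta\vartheta+\min_{r\le R}\sum_uX_u^r. \tag{8}$$

Since $T\ge P\ge8\Delta/(\delta\vartheta)$, the first term is at most $\delta T/4$.

For each $0\le j<J$, at most $T/2^j$ non-root rounds have $\ell(u)=2^j$. Thus $\sum_u3\ell(u)/n\le3JT/n\le\delta T/8$. With sums over non-root rounds, define the nonnegative processes

$$M_t^r=\sum_{u<t}X_u^r+\sum_{t\le u<T}\frac{3\ell(u)}n.$$

Lemma 4 gives $\mathbb E[M_{t+1}^r\mid\mathcal F_t]\le M_t^r$. Given $\mathcal F_t$, the variables $M_{t+1}^r$ are independent across $r$, because the copies use independent draws. Their product is therefore a supermartingale, and

$$\mathbb E\prod_{r\le R}M_T^r\le(\delta T/8)^R.$$

By Markov's inequality, the minimum in Equation (8) exceeds $\delta T/4$ with probability at most $2^{-R}\le p/3$. □

### A.5 Stationarity of the ranked models

*Proof of Proposition 1.* Conditional on everything before the auditor is drawn, round $t$ is reliable with probability $\alpha_t$. By the Azuma–Hoeffding inequality, at least $(\bar\alpha-\delta/4)T$ rounds are reliable, except with probability $e^{-\delta^2T/8}\le p/3$.

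Put $K=\lceil\delta T/8\rceil$. Equation (5) gives $q\le1$ and $\delta T\ge8$, so $K\le\delta T/4$. A round's success is determined before its nomination coin is tossed. The probability that $K$ successful rounds occur and none of the first $K$ is nominated is thus at most $(1-q)^K\le p/3$.

Exclude these two failure events and that of Lemma 5, and suppose $\bar\alpha>\delta$. At least $(\bar\alpha-3\delta/4)T$ rounds are successful, which proves the first statement.

This number exceeds $K$, so one of the first $K$ successful rounds nominates a model $z^*$ with $\|\nabla F(z^*)\|\le3\varepsilon/4$. At most $\delta T/2+K\le3\delta T/4$ reliable rounds occur up to and including that round. At least $(\bar\alpha-\delta)T$ reliable rounds follow it, and all approve $z^*$ by Lemma 1.

Now consider the ranking. As long as no ranked model has been approved in a reliable round, all reliable rounds remain unused. The next entry then exists and uses at least $(\bar\alpha-\delta)T$ rounds, because $z^*$ is available. Some entry is therefore approved in a reliable round, and the first such position $k$ satisfies $k(\bar\alpha-\delta)T\le T$. By Lemma 1, that entry has $\|\nabla F\|\le\varepsilon$. □

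*Proof of Corollary 1.* Take $\sigma=4\bar\sigma$, $H=4\bar H$ and $\delta=\alpha/4$. On $\mathcal E$, Markov's inequality shows that each error threshold excludes at most a quarter of the benign weight. Hence $\bar\alpha\ge\alpha/2$ and $1/(\bar\alpha-\delta)\le4/\alpha$.

Let $\varepsilon$ be the right side of Equation (6). Its first term gives $64L\Delta/(\delta\varepsilon^2)\le T/2$. Thus $P\le T$ and $n\le1+96\alpha^{-1}\log_2T$. The second term gives $\varepsilon\ge8\sigma$, and the third gives $\varepsilon\ge8n^2\Lambda H$ for a sufficiently large absolute $C$. Proposition 1 applies. □

## B Proofs of the lower bounds

All instances start at the origin.

*Proof of Proposition 2.* With $W=\lambda=1$, HGDA gives score $c/\sqrt{c+2}$ to a direction having cosine $c>0$ with both references. Against one benign direction with cosine one, its normalized weight increases continuously from zero to more than $1/3$ as $c$ goes from zero to $1/2$. Choose $c\in(0,1/2]$ so that this weight is $\rho=4\sqrt{\varepsilon_A}\le1/3$.

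Let $m=\lceil16/\varepsilon_A\rceil$, and let $w\in\mathbb R^m$ have all coordinates $m^{-1/2}$. For an angle $\varphi$, define the orthonormal vectors

$$v=(\cos\varphi,\ w\sin\varphi),\qquad v'=(\sin\varphi,\ -w\cos\varphi).$$

Take $F(x)=-\Delta\sin\big(\sqrt{L/\Delta}\,\langle v,x\rangle\big)$, which is $L$-smooth with initial gap $\Delta$. On the hyperplane $\langle v,x\rangle=0$, its gradient is $-\sqrt{L\Delta}\,v$. There the benign direction is $v$. So are both references, when obtained by gradient descent with step size at most $1/L$.

The attacker submits $cv+\sqrt{1-c^2}\,v'$. The aggregate is $U=Av+Bv'$, where

$$A=1-\rho+\rho c\in(0,1],\qquad B=\rho\sqrt{1-c^2}\le\rho,\qquad B^2\ge12\varepsilon_A.$$

On this constant input, bias-corrected Adam steps along $y=U/(|U|+\varepsilon_A)$, computed coordinatewise.

At $\varphi=0$, we have $\langle v,y\rangle>0$. At $\varphi=\arctan(B/2)$, the last $m$ coordinates of $U$ equal $-b/\sqrt m$, where $b=B(1-A/2)\cos\varphi$ lies in $[(B/2)\cos\varphi,\ B]$. Since $b/\sqrt m\le\varepsilon_A$ and $\cos^2\varphi\ge4/5$,

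$$\langle v,y\rangle\le1-\frac{b\sin\varphi}{2\varepsilon_A}\le1-\frac{B^2\cos^2\varphi}{8\varepsilon_A}<0.$$

By continuity, some $\varphi$ has $\langle v,y\rangle=0$. For this angle, induction shows that the aggregate is always $U$ and every iterate remains on the hyperplane. □

*Proof of Proposition 3.* Let $e_j$ denote the standard basis vectors.

For part 1, use $k+1$ clients in every round, with client $j$ following the protocol for

$$F_j(x)=\frac L2\big\|x-\sqrt{2\Delta/L}\,e_j\big\|^2.$$

In instance $j$, the objective is $F_j$ and only client $j$ is benign, giving share $1/(k+1)\ge\alpha$. All instances have the same transcript distribution. Since $\|\nabla F_i-\nabla F_j\|=2\sqrt{L\Delta}$ for $i\ne j$, a point has gradient norm below $\sqrt{L\Delta}$ in at most one instance. Every list fails in at least one instance, and averaging over $j$ proves the claim.

For part 2, let all participants have zero losses and gradients. For $j\le2k$, let $F_j$ be the Huber function whose gradient is the projection of $L(x-(2H/L)e_j)$ onto the ball of radius $H$. It is $L$-smooth with initial gap at most $2H^2/L\le\Delta$, and all participants are reliable. Its gradient norm is below $H$ only within distance $H/L$ of its center. These $2k$ balls are disjoint and the transcript does not depend on $j$. Every list fails in at least half of the instances, and averaging again proves the claim.

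For part 3, we use the following theorem of Carmon et al. (2020). There is an absolute $c>0$ such that every randomized algorithm querying values and derivatives has an $L$-smooth instance, with gap at most $\Delta$ and sufficiently high dimension, on which it needs at least $cL\Delta/\varepsilon^2$ queries to query an $\varepsilon$-stationary point with probability at least $1/2$.

Let all participants be benign and exact for the first $\lceil\alpha T\rceil$ rounds, and Byzantine and silent afterwards. Simulating the protocol and then querying its outputs uses at most $R\lceil\alpha T\rceil+1+k$ queries. The cited theorem gives the bound. □
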